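# Persistence Diagrams of Sampled Lipschitz Fields in Nested Dissection Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** How long does it take to recover the persistence diagram of a scalar field from $n$ sample points? Chazal, Guibas, Oudot and Skraba showed that a nested pair of Rips filtrations, built at scale $\delta$ on a dense enough sample, approximates the diagram of a $c$-Lipschitz function within $2c\delta$. Their algorithm takes cubic time. We reach the same accuracy, deterministically and in all degrees, in time $O(n^{\omega(1-1/m)+\eta})$ on any fixed compact Riemannian manifold of dimension $m\ge2$, given $c$ and a positive lower bound on the convexity radius. Here $\omega$ is a matrix multiplication exponent and $\eta>0$ is arbitrary. The bound is $O(n^{1.582})$ for $m=3$ and subquadratic for $m\le6$, whatever the number of bars. Conversely, for $m\ge3$ and coefficients in $\mathbb F_p$, we show that the problem is at least as hard as computing the rank of a matrix supported on an $m$-dimensional grid. Any exponent below $2(1-1/m)$ would give a subquadratic algorithm for the rank of arbitrary sparse matrices.

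**Key-words:** Persistent homology, Scalar fields, Vietoris-Rips complexes, Nested dissection, Matrix rank

## 1 Introduction

Imagine a swarm of probes scattered through a body of water. Each one records the temperature and can tell its distance to the others, and we would like to list the cold pockets, the loops they form and the warm cavities they enclose. Think next of an energy function evaluated at many configurations of a mechanism, whose barriers we want to measure. In both cases there may be almost as many features as data points. Can we find them all without doing linear algebra on the whole data set at once?

Both situations lead to the problem studied by Chazal, Guibas, Oudot and Skraba [8]. A $c$-Lipschitz function $f$ on an unknown $m$-dimensional manifold $\mathbb X$ is observed on an $\varepsilon$-sample of $n$ points, and its persistence diagram is to be estimated from the values and the pairwise distances. They proved that the image of one Rips filtration in another, at scales $\delta\ge2\varepsilon$ and $2\delta$, does this within bottleneck distance $2c\delta$. On a uniform sample the computation takes $O(n^3)$ time.

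Since 1979, nested dissection has handled a single linear system on an $m$-dimensional mesh in time $O(n^{\omega(1-1/m)})$ [20]. It eliminates the unknowns region by region. Persistence instead prescribes the order of the function values, and the two orders conflict. This obstruction was singled out by Kerber, Sheehy and Skraba [17].

Our main result is that, for Lipschitz fields and at the accuracy of [8], **the whole diagram costs essentially as much as one nested dissection**. The running time is $O(n^{\omega(1-1/m)+\eta})$ for fixed $\mathbb X$, provided that $c$ and a lower bound on the convexity radius are known (Theorem 4.1). The same bound holds for the exact diagram of an integer-valued image with bounded jumps between neighboring voxels (Theorem 4.6). For $m\ge3$ and coefficients in $\mathbb F_p$, any better exponent would carry over to the rank of grid matrices, and an exponent below $2(1-1/m)$ would make sparse rank subquadratic (Theorem 5.1). The upper bound and this conditional lower bound meet if matrices can be multiplied in almost quadratic time.

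The difficulty is that a region with a small interface need not have a small summary. Consider the morphism from the bar $[0,\infty)$ to $\bigoplus_{i=1}^r[-i,i)$ that is non-zero in every component. There are no non-zero morphisms between strictly nested bars, so no change of basis detaches any of them. One interface class can thus hold on to arbitrarily many bars.

Two observations remove this difficulty. First, the number of bars that cannot be detached is controlled by the *total lifetime* of the interface (Section 4.1). All other bars belong to the final answer and can be output at once. Second, the Lipschitz condition lets us coarsen the complex as the level rises, so that a simplex of size $r$ lives for a time $O(r)$ only (Section 3). The total lifetime of an interface is then about the same as its number of simplices.

**Related work.** Persistence diagrams can be computed in matrix multiplication time [21]. Chen and Kerber [9] reduced the problem to rank computations, whose number grows with the number of bars reported. The closest work to ours is [17], which speeds up such computations by nested dissection. In our setting $\Theta(n)$ bars may be longer than the error bound. One can instead round $f$ to $O(n^{1/m})$ levels and compute a rank for each pair of levels. This gives the exponent $\omega(1-1/m)+2/m$ by nested dissection [2], or $2+2/m$ over a finite field by Wiedemann's method [16, 25]. All these bounds are at least quadratic, and the best of them for $m=3$ is about $n^{2.25}$.

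Near-linear time is known in special cases, such as functions on surfaces and height functions in $\mathbb R^3$; see [11]. Local reduction followed by merging is used in [3, 19], and hierarchical coarsening of scalar fields in [6, 24]. Our complexes borrow from Whitney decompositions and from the net-based sparsifications of [12, 23], with the function value, rather than the scale, driving the coarsening. Our partition follows the idea of cubes with small boundaries [10]. The splitting lemma is related to induced matchings [5], which compare barcodes; here we need direct summands on which a given morphism is invertible. Oudot and Waas [22] showed that a single Rips filtration suffices under curvature bounds. We keep the nested pair of [8]. Reductions from rank to homology are due to Edelsbrunner and Parsa [14], and were extended to approximate Rips and Čech barcodes by Kolbe and Mayr [18].

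## 2 Background

Homology has coefficients in a field $\mathbb F$. We fix $\omega\in(2,3]$ such that $s\times s$ matrices over $\mathbb F$ can be multiplied in $O(s^\omega)$ operations. One may take $\omega=2.372$ [1].

### 2.1 Spaces and samples

Throughout, $(\mathbb X,d)$ is a compact metric space with the following properties, for some $\varrho>0$, $\Lambda\ge1$ and $m\ge2$.

- **(H1)** Every non-empty finite intersection of open balls of radii at most $\varrho$ is contractible.
- **(H2)** For $0<r\le R$, a closed ball of radius $R$ contains at most $\Lambda(R/r)^m$ points at pairwise distances at least $r$.

A compact $m$-dimensional Riemannian manifold satisfies (H2), and it satisfies (H1) for any $\varrho$ below its strong convexity radius. A convex body in $\mathbb R^m$ satisfies both. A finite set $L\subseteq\mathbb X$ is an *$\varepsilon$-sample* if $d(x,L)<\varepsilon$ for all $x\in\mathbb X$. On an $m$-dimensional manifold this forces $|L|=\Omega(\varepsilon^{-m})$.

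### 2.2 Persistence modules

The $k$th diagram of $f$ is that of the family $H_k(F_s)$, where $F_s=f^{-1}((-\infty,s])$. A persistence module over $\mathbb R$ is *tame* if its maps between distinct indices have finite rank. Two $\alpha$-interleaved tame modules have diagrams at bottleneck distance at most $\alpha$ [7].

In the computations, *module* means a finitely generated persistence module $E=(E_t)_{t\in\mathbb Z}$, that is, a finitely generated graded $\mathbb F[x]$-module. It is a direct sum of bars $[i,j)$ with $j\le\infty$. The number $\#E$ of bars is the least number of homogeneous generators. It does not increase when passing to a submodule or a quotient, and $\#E\le\#E'+\#(E/E')$ for $E'\subseteq E$. Modules are given by presentations, and morphisms by matrices on the generators. The following is standard.

**Lemma 2.1** *For presentations of size $O(s)$, one can compute in time $O(s^\omega)$: decompositions into bars; composites; kernels, images and cokernels with their canonical maps; and the factorization of a morphism through an injection that contains its image.*

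**Proof.** Take a morphism of free modules. Sort its rows by decreasing degree and its columns by increasing degree. In time $O(s^\omega)$, any matrix can be factored as an invertible lower triangular matrix, times a partial permutation matrix, times an invertible upper triangular matrix [13, §6.1]. With our orderings the triangular factors are graded automorphisms. So we can diagonalize morphisms of free modules. This decomposes a presented module into bars, and it computes kernels and solves linear systems between free modules.

Now let $\Phi$ be the matrix of a morphism $E\to E'$, and let $\Psi$ be the relation matrix of $E'$. The cokernel is presented by $[\Phi\,|\,\Psi]$. Project a basis of $\ker[\Phi\,|\,\Psi]$ to the generators of $E$. The resulting vectors are the relations of the image. They also generate the kernel, which is thus itself the image of a known morphism. Factorizations are obtained by solving systems with matrix $[\Phi\,|\,\Psi]$. □

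### 2.3 Towers and nerves

A *timed forest* is a finite rooted forest with parent map $\pi$ and integer birth times $b(v)<b(\pi v)$. A node $v$ is *alive* at time $t$ if $b(v)\le t<b(\pi v)$. Roots stay alive forever once born.

A simplicial complex $K$ on the nodes is *upward closed* if replacing a vertex of a simplex by its parent always gives a simplex. Unions and intersections preserve this property. Let $K_t$ be the subcomplex spanned by the nodes alive at time $t$. Sending each dying node to its parent defines simplicial maps $K_t\to K_{t+1}$. The chain groups and homology groups of this tower form modules $C_k(K)$ and $H_k(K)$.

A simplex is *active* if it belongs to some $K_t$. The module $C_k(K)$ has a presentation with one generator for each active $k$-simplex, placed at the time when it appears. When the simplex disappears, one relation identifies it with its image, which is zero if it degenerates.

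We use the functorial nerve theorem [4] in the following form. Attach to the nodes sets $B_v\subseteq B_{\pi v}$. Assume either that they are open in $\mathbb X$ with all non-empty intersections contractible, or that they are compact convex subsets of $\mathbb R^m$. Let $K$ be their nerve and let $U_t$ be the union of the sets alive at time $t$. Then $H_k(K_t)\cong H_k(U_t)$, naturally in $t$ and under enlargement of the sets. Note that $U_t$ is also the union of all the sets born by time $t$.

**Note about the model.** Field operations, distance queries, and arithmetic and rounding on the input numbers have unit cost. Implicit constants may depend on $m,\Lambda,\varrho,\operatorname{diam}\mathbb X,\eta$ and on the constants $D,G$ below. They never depend on the sample or on the function.

## 3 Structural properties

A *hierarchy* consists of finite point sets $N_0,\dots,N_A$ in a space satisfying (H2), with an integer label $\varphi(v)$ on each element $v$ of their disjoint union. These elements are the *nodes*. A node $v\in N_a$ has *radius* $r(v)=2^a$, and we put $\Delta=2^A$. We require the following, for constant integers $D,G\ge1$.

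- **(N1)** The points of $N_a$ are at pairwise distances at least $2^{a-2}$.
- **(N2)** Each $v\in N_a$ with $a<A$ has a parent $\pi v\in N_{a+1}$ with $d(v,\pi v)\le r(v)/2$.
- **(N3)** Each node is within distance $1$ of $N_0$, and within distance $D\Delta$ of every other node.
- **(N4)** $|\varphi(u)-\varphi(v)|\le G(d(u,v)+1)$ for all nodes $u,v$.

We define the birth times by
$$b(v)=\varphi(v)+4G(r(v)-1).$$
Since $|\varphi(\pi v)-\varphi(v)|\le\frac32Gr(v)$, we have
$$0<b(\pi v)-b(v)\le6Gr(v). \tag{1}$$
So the nodes form a timed forest. For $\kappa\ge1$, let $R^\kappa$ be the complex whose simplices are the sets $\sigma$ of nodes with $d(u,v)<\kappa(r(u)+r(v))$ for all $u,v\in\sigma$. It is upward closed by (N2).

Now let $L$ be an $\varepsilon$-sample of $\mathbb X$, let $\delta\in[2\varepsilon,\varrho/3]$, and let $f:\mathbb X\to\mathbb R$ be $c$-Lipschitz, with $c>0$. We observe values $\tilde f$ on $L$ with $|\tilde f-f|\le\zeta\le c\delta$. Choose the units of length and of value so that $2\delta/3=1$ and $c=1$. Then $\varepsilon\le\frac34$, $\zeta\le\frac32$ and $\varrho>4$.

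Let $A$ be the largest integer with $4\cdot2^A\le\varrho$. Choose $N_A\subseteq\dots\subseteq N_0\subseteq L$, each $N_a$ maximal in $L$ subject to (N1), and let $\varphi=\lceil\tilde f\rceil$. Maximality provides parents as in (N2). Condition (N3) holds with $D\ge8\operatorname{diam}\mathbb X/\varrho$, and (N4) holds with $G=4$. We call this the *hierarchy of the sample*.

**Theorem 3.1** *For the hierarchy of the sample, let $I$ be the image of $H_k(R^1)\to H_k(R^2)$. Replace each bar $[i,j)$ of $I$ by the point $\frac23c\delta\,(i+1,j+1)$. The resulting diagram is within bottleneck distance $2c\delta+\zeta$ of the $k$th diagram of $f$.*

Our second structural result says that these towers can be cut along interfaces of small total lifetime.

**Definition 3.2** *A* dissection *of an upward closed complex $W'$ is a rooted tree of bounded degree, whose vertices $Q$ are called* regions *and carry upward closed complexes $\Gamma_Q\subseteq K_Q$, such that:*

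1. *at the root, $K_Q=W'$ and $\Gamma_Q=\emptyset$; at a leaf, $\Gamma_Q=K_Q$;*
2. *if $Q$ has children $Q_i$, then $K_Q=\bigcup_iK_{Q_i}$, $\ \Gamma_Q\cap K_{Q_i}\subseteq\Gamma_{Q_i}$, and $K_{Q_i}\cap K_{Q_j}\subseteq\Gamma_{Q_i}$ for $j\ne i$;*
3. *each non-root region has a time $T_Q$ such that $(K_Q)_t=(\Gamma_Q)_t$ for all $t\ge T_Q$.*

*The* width *of a non-root region is*
$$w(Q)=1+\#\{\text{active simplices of }\Gamma_Q\}+\sum_{t\le T_Q}|(\Gamma_Q)_t|,$$
*where $|\cdot|$ counts simplices. The* cost *of the dissection is the sum of $w(Q)^\omega$ over the non-root regions.*

**Theorem 3.3** *Let $\eta>0$. For any hierarchy, every upward closed complex $W'\subseteq R^2$ has a dissection of cost $O(\Delta^{\omega(m-1)+\eta})$. If membership in $W'$ can be tested in constant time, then the tree and the lists of active simplices of all the $\Gamma_Q$ can be built within the same bound.*

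### 3.1 Preliminaries: active simplices

**Lemma 3.4** *The radii of two vertices of an active simplex of $R^2$ differ by a factor of at most $4$. Each node belongs to $O(1)$ active simplices.*

**Proof.** Let $u,v$ be two such vertices, with $r(u)<r(v)$. Then $u$ has a parent, and $b(v)<b(\pi u)\le b(u)+6Gr(u)$. On the other hand, (N4) gives
$$b(v)-b(u)\ge4G(r(v)-r(u))-G(2r(u)+2r(v)+1).$$
Hence $2r(v)<12r(u)+1$. Radii are powers of two, so $r(v)\le4r(u)$. The nodes that share an active simplex with a node $u$ thus have one of five radii and lie within $10r(u)$ of it. By (N1) and (H2) there are $O(1)$ of them. □

### 3.2 Proof of Theorem 3.1

We adapt the diagram chase of [8, Lemma 3.5]. For $\kappa\in\{1,2,4\}$, let $\check C^\kappa$ be the nerve of the open balls $B(v,\kappa r(v))$, and let $U^\kappa_t$ be the union of those alive at time $t$. Each ball lies in that of its parent, and all radii are at most $\varrho$. By (H1) and Section 2.3, we may identify $H_k(\check C^\kappa_t)$ with $H_k(U^\kappa_t)$, compatibly with $t$ and $\kappa$. Moreover,
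$$\check C^1\subseteq R^1\subseteq\check C^2\subseteq R^2\subseteq\check C^4. \tag{2}$$
Indeed, $\check C^\kappa\subseteq R^\kappa$ by the triangle inequality, and a vertex of smallest radius in a simplex of $R^\kappa$ lies in $B(v,2\kappa r(v))$ for every vertex $v$ of that simplex.

Next, for every integer $t$,
$$F_{t-1-\zeta}\subseteq U^1_t\subseteq U^4_t\subseteq F_{t+4+\zeta}. \tag{3}$$
For the first inclusion, a point of $F_{t-1-\zeta}$ is at distance less than $\varepsilon+\frac14\le1$ from some $v\in N_0$. Then $\tilde f(v)\le t$, so $b(v)\le t$. For the last one, on $B(v,4r(v))$ we have $f\le\varphi(v)+\zeta+4r(v)\le b(v)+4+\zeta$.

From (2) and (3) we obtain maps, natural in $t$,
$$\alpha_t:H_k(F_{t-1-\zeta})\to H_k(\check C^1_t)\to I_t,\qquad \beta_t:I_t\to H_k(\check C^4_t)\to H_k(F_{t+4+\zeta}).$$
The composite $\beta_t\alpha_t$ is induced by inclusion.

For the other composite, let $t'\ge t+5+2\zeta$ and $x\in I_t$. By (2), $x$ is the image of some $y\in H_k(\check C^2_t)=H_k(U^2_t)$. Then $\beta_t(x)$ is the image of $y$ under inclusion. Push it to $H_k(F_{t'-1-\zeta})$ and apply $\alpha_{t'}$, which factors through $H_k(U^2_{t'})$. The result is the image of $y$ under $\check C^2_t\to\check C^2_{t'}\subseteq R^2_{t'}$. This is the image of $x$ in $I_{t'}$.

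For real $s$, put $I^s=I_{\lfloor s\rfloor-1}$. The maps $\alpha_{\lfloor s+\zeta\rfloor+2}$ and $\beta_{\lfloor s\rfloor-1}$, composed with inclusions, give natural maps
$$H_k(F_s)\to I^{s+3+\zeta},\qquad I^s\to H_k(F_{s+3+\zeta}).$$
By the above they form a $(3+\zeta)$-interleaving. Applying this to arbitrarily fine exact samples shows that $f$ is tame. A bar $[i,j)$ of $I$ becomes the bar $[i+1,j+1)$ of $(I^s)$, and the unit of value is $\frac23c\delta$. The theorem follows from stability. □

### 3.3 Proof of Theorem 3.3

Let $\theta=\eta/(2\omega)$, and let $\mu=2^h\ge32$ be a constant to be chosen. Put $J=\lfloor A/h\rfloor$ and $\ell_j=\mu^j$.

**The partition.** Let $j<J$ and $y\in N_{(j+1)h}$. Consider the shells
$$\{z\in N_{jh}:\ |d(z,y)-s|\le5\ell_j\},\qquad s=\tfrac12\ell_{j+1}+11i\ell_j,\quad 0\le i\le\mu/22,\ i\in\mathbb Z.$$
They are disjoint and lie within $2\ell_{j+1}$ of $y$, so together they contain at most $\Lambda(8\mu)^m$ points. Let $s_y\in[\frac12\ell_{j+1},\ell_{j+1}]$ be the radius of the least populated one, which we call the shell of $y$. It has at most $22\cdot8^m\Lambda\mu^{m-1}$ points.

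Order $N_{(j+1)h}$ arbitrarily. The *leader* of $z\in N_{jh}$ is the first $y$ with $d(z,y)\le s_y$. It exists because, by (N2), the ancestor of $z$ in $N_{(j+1)h}$ is within $\frac12\ell_{j+1}$ of $z$.

Call $z$ *exposed* if some $z'\in N_{jh}$ with $d(z,z')\le5\ell_j$ has a different leader. In that case, let $y$ be the earlier of the two leaders. Exactly one of $z,z'$ is within $s_y$ of $y$, so $z$ is in the shell of $y$. Also, $y$ is within $3\ell_{j+1}$ of the leader of $z$, which leaves at most $12^m\Lambda$ possibilities for $y$. So each point leads at most $C\mu^{m-1}$ exposed points, where $C=22\cdot96^m\Lambda^2$. We choose $\mu$ with $\mu^\theta\ge C$.

For $x\in N_0$, let $x_0=x$ and let $x_{j+1}$ be the leader of $x_j$. Then $d(x,x_j)\le2\ell_j$. The regions of *level* $j\le J$ are the non-empty fibers of $x\mapsto x_j$. Each is a child of the region of the next level that contains it, and we add a root above level $J$. By (H2) and (N3), the tree has bounded degree and has $O((\Delta/\ell_j)^m)$ regions of level $j$.

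**The complexes.** For $x\in N_0$ and $Q\subseteq N_0$, let
$$K_x=\{\sigma\in W':\ d(x,v)\le4r(v)+1\text{ for all }v\in\sigma\},\qquad K_Q=\bigcup_{x\in Q}K_x .$$
These complexes are upward closed. Every $\sigma\in W'$ lies in some $K_x$: take $x$ within distance $1$ of a vertex of $\sigma$ of smallest radius. Let $W'_{\ge\ell}$ be the subcomplex spanned by the nodes of radius at least $\ell$. For a region $Q$ of level $j$, put
$$\Gamma_Q=K_Q\cap\big(K_{N_0\setminus Q}\cup W'_{\ge\ell_j}\big).$$
With $\Gamma=\emptyset$ at the root, conditions 1 and 2 of Definition 3.2 hold by construction.

Let $v$ be a vertex of $K_x$. Then $|\varphi(v)-\varphi(x)|\le G(4r(v)+2)$. With (1), this gives
$$b(v)\ge\varphi(x)-6G,\qquad b(\pi v)\le\varphi(x)+14Gr(v), \tag{4}$$
the latter when $v$ is not a root. Set $T_Q=\max_{x\in Q}\varphi(x)+14G\ell_j$. A vertex of $K_Q$ of radius less than $\ell_j$ is not a root, and it is dead by time $T_Q$. This proves condition 3.

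The labels on $Q$ differ by $O(\ell_j)$. So (1) and (4) also show that a vertex of $K_Q$ of radius $r$ is alive at only $O(\min(r,\ell_j))$ times $t\le T_Q$.

**The widths.** We claim that the number of vertices $v$ of $\Gamma_Q$ with a given radius $r$ is
$$O\big(1+(\ell_j/r)^{m-1+\theta}\big). \tag{5}$$
If $r>\ell_j/(10\mu)$, they all lie in a ball of radius $O(r)$, so there are $O(1)$ of them.

Otherwise, let $i$ be least with $\ell_i\ge10r$. Then $i<j$ and $\ell_i<10\mu r$. As $r<\ell_j$, there are points $x\in Q$ and $x'\in N_0\setminus Q$ within $5r$ of $v$. For $i\le l<j$ we have $d(x_l,x'_l)\le\ell_i+4\ell_l\le5\ell_l$. We also have $x_{l+1}\ne x'_{l+1}$, because $x_j\ne x'_j$. Hence $x_i,\dots,x_{j-1}$ are all exposed. The point $x_j$ is determined by $Q$, so there are at most $(\ell_j/\ell_i)^{m-1+\theta}$ possibilities for $x_i$. Finally $d(v,x_i)\le3\ell_i=O(r)$, so each possibility accounts for $O(1)$ nodes $v$. This proves (5).

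By Lemma 3.4 and since $m\ge2$,
$$w(Q)=O\Big(\sum_{r=1,2,4,\dots,\Delta}\min(r,\ell_j)\big(1+(\ell_j/r)^{m-1+\theta}\big)\Big)=O\big((A+1)\,\ell_j^{\,m-1+\theta}\big).$$
As $\omega(m-1)\ge m$, the cost is
$$O\Big((A+1)^\omega\sum_{j\le J}(\Delta/\ell_j)^m\ell_j^{\,\omega(m-1+\theta)}\Big)=O\big((A+1)^{\omega+1}\Delta^{\omega(m-1+\theta)}\big)=O(\Delta^{\omega(m-1)+\eta}).$$

**The construction.** For any constant $C'\ge1$, we can list for each node $v$ the nodes of the same radius within distance $C'r(v)$. Going down from the roots, they are found among the children of the nodes listed for $\pi v$, in constant time per node. These lists give the shells, the leaders and the active simplices in time $O(\Delta^m)$. Following the ancestors of $x$, they also give the $O(A+1)$ active simplices of each $K_x$. At each level, sorting identifies the simplices that occur in two regions. The total time is $O(\Delta^m(A+1)^3)$. □

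## 4 Algorithms

**Theorem 4.1** *Fix $\eta>0$ and a space $\mathbb X$ satisfying (H1) and (H2) with known constants $\varrho,\Lambda,m$. There is a deterministic algorithm whose input consists of:*

- *an $\varepsilon$-sample $L$ of $n$ points, accessed through exact pairwise distances;*
- *numbers $\delta\in[2\varepsilon,\varrho/3]$ and $c>0$;*
- *the values on $L$ of a $c$-Lipschitz function $f$, with errors at most $\zeta\le c\delta$.*

*For every $k$, it returns a diagram within bottleneck distance $2c\delta+\zeta$ of the $k$th diagram of $f$. Its running time is*
$$O\big(n\log(\varrho/\delta)+\delta^{-\omega(m-1)-\eta}\big).$$
*If $\mathbb X$ is an $m$-dimensional Riemannian manifold, this is $O(n^{\omega(1-1/m)+\eta})$.*

We will deduce it from Section 3 and the following result, which involves no geometry.

**Theorem 4.2** *Let $W\subseteq W'$ be upward closed complexes on a timed forest, with a constant-time membership test for $W$. Suppose we are given a dissection of $W'$ with the lists of active simplices of the $\Gamma_Q$. Then, for each $k$, the barcode of the image of $H_k(W)\to H_k(W')$ can be computed in time proportional to the cost of the dissection.*

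### 4.1 Splitting off bars

A morphism with small kernel and cokernel is an isomorphism on all but a few bars.

**Lemma 4.3** *Let $\psi:E\to Y$ be a morphism of modules, with $Y_t=0$ for all $t\ge T$. There is a submodule $E_0\subseteq E$ that $\psi$ maps isomorphically onto a direct summand of $Y$, such that*
$$\#Y-\#E_0\le\sum_{t\le T}\big(\dim\ker\psi_t+\dim\operatorname{coker}\psi_t\big).$$
*For presentations of size $O(s)$, it can be found in time $O(s^\omega)$.*

**Proof.** Decompose $E$ and $Y$ into bars. For an interval $B$, let $\psi_B$ be the block of the matrix of $\psi$ whose rows and columns are the bars equal to $B$. A non-zero morphism $[i,j)\to[i',j')$ requires $i'\le i$ and $j'\le j$. This relation is a partial order on intervals, so all morphisms are block triangular with respect to it. It follows that $(\psi'\psi)_B=\psi'_B\psi_B$, and that a morphism whose blocks $\psi_B$ are all invertible is an isomorphism. Hence
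$$\operatorname{def}\psi=\sum_B\dim\operatorname{coker}\psi_B$$
does not depend on the decompositions, and $\operatorname{def}(\psi'\psi)\le\operatorname{def}\psi'+\operatorname{def}\psi$.

In each $\psi_B$, choose an invertible submatrix of maximal size. This takes time $O(s^\omega)$ in total. Let $E_0$ be the sum of the bars of the chosen columns. The map $\psi|_{E_0}$, followed by the projection onto the bars of the chosen rows, is an isomorphism. So $\psi|_{E_0}$ is a split injection, and $\#Y-\#E_0=\operatorname{def}\psi$.

It remains to bound $\operatorname{def}\psi$. Replace $E$ by its quotient by $\bigoplus_{t>T}E_t$. This neither changes nor creates bars $[i,j)$ with $j\le T$, and all bars of $Y$ are of that kind. So $\operatorname{def}\psi$ is unchanged, and both modules now have finite total dimension. Take composition series of the kernel and of the cokernel. They factor $\psi$ into surjections with one-dimensional kernel, followed by injections with one-dimensional cokernel. The number of factors is the sum in the statement. It suffices to show that $\operatorname{def}\le1$ for each factor.

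Consider a surjection whose kernel is spanned by an element $x$ of degree $t$. Since $x$ vanishes at time $t+1$, it is a combination of bars ending at $t+1$. Among those involved, let $[i,t+1)$ be one that starts last. The same combination, taken at time $i$, can replace the generator of this bar. After this change of basis the kernel lies in a single bar. The surjection is then the direct sum of an identity and a map whose target has at most one bar, so $\operatorname{def}\le1$.

Taking dual spaces and reversing time, we see that an injection with one-dimensional cokernel is the direct sum of an identity and a map into a single bar. Again $\operatorname{def}\le1$. □

### 4.2 Core algorithm

Fix $k$. For a region $Q$, write $S_Q=C_k(\Gamma_Q)$ and $P_Q=C_{k-1}(\Gamma_Q)$. A *summary* over $Q$ is a triple $\mathcal S=(V,\iota,Z)$, where $V$ is a module, $\iota:S_Q\to V$ is a morphism, and $Z$ is a submodule of $P_Q\oplus V$. An isomorphism of summaries is an isomorphism of the modules $V$ that respects $\iota$ and $Z$.

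The *exact summary* $\mathcal S_Q$ has
$$V=C_k(K_Q)/\partial C_{k+1}(K_Q),\qquad Z=\{(\partial z,[z]):\ z\in C_k(K_Q\cap W),\ \partial z\in P_Q\},$$
with $\iota$ induced by inclusion. Thus $Z$ records the chains that might be completed to cycles outside the region. We use three operations.

*Trimming* replaces $V$ by the sum of $\iota(S_Q)$ and the projection of $Z$ to $V$. At the root $S_Q=P_Q=0$, so the module $V$ of the trimmed exact summary is the image of $H_k(W)\to H_k(W')$.

*Adding a module* $E$ gives $\mathcal S\oplus E=(V\oplus E,\ (\iota,0),\ Z\oplus E)$. This commutes with trimming.

*Gluing* takes summaries $(V_i,\iota_i,Z_i)$ over the children $Q_i$ of $Q$. Let $\Theta=\bigcup_i\Gamma_{Q_i}$, which contains $\Gamma_Q$. Let $V$ be the quotient of $C_k(\Theta)\oplus\bigoplus_iV_i$ that identifies $s$ with $\iota_i(s)$, for all $i$ and all $s\in S_{Q_i}$. Let $\iota$ be induced by $S_Q\subseteq C_k(\Theta)$. Finally, let
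$$Z=\Big\{\Big(\sum_ip_i,\ \sum_i[v_i]\Big):\ (p_i,v_i)\in Z_i,\ \sum_ip_i\in P_Q\Big\},$$
where the $p_i$ are added in $C_{k-1}(\Theta)$.

**Lemma 4.4** *(a) Gluing the exact summaries of the children gives $\mathcal S_Q$. (b) Trimming the arguments of a gluing does not change the trimmed result. (c) Adding $E$ to an argument adds $E$ to the result.*

**Proof.** (a) By Definition 3.2, $K_{Q_i}\cap\Theta=\Gamma_{Q_i}$, and a simplex of $K_Q$ outside $\Theta$ lies in exactly one $K_{Q_i}$. So $C_k(K_Q)$ is obtained from $C_k(\Theta)\oplus\bigoplus_iC_k(K_{Q_i})$ by identifying the two copies of each $S_{Q_i}$. The boundaries in $K_Q$ are the sums of boundaries in the $K_{Q_i}$. This identifies $V$ and $\iota$.

The glued $Z$ is clearly contained in the exact one. Conversely, let $z\in C_k(K_Q\cap W)$ have $\partial z\in P_Q$, and write $z=\sum_iz_i$ with $z_i\in C_k(K_{Q_i}\cap W)$. The chain $\partial z_i=\partial z-\sum_{j\ne i}\partial z_j$ is supported on
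$$K_{Q_i}\cap\Big(\Gamma_Q\cup\bigcup_{j\ne i}K_{Q_j}\Big)\subseteq\Gamma_{Q_i}.$$
So $(\partial z_i,[z_i])\in Z_i$, as required.

(b) The identifications involve only the trimmed submodules of the $V_i$. So the module glued from these submodules embeds in the module glued from the $V_i$. It contains the image of $\iota$ and the projection of $Z$.

(c) The summand $E$ takes part in no identification and in no constraint on the $p_i$. □

**Lemma 4.5** *Let $\mathcal S=(V,\iota,Z)$ be a trimmed summary over a non-root region $Q$, with $\iota_t$ onto for all $t\ge T_Q$. Then $\mathcal S\cong(V',\iota',Z')\oplus E_0$, where $\#V'\le w(Q)$ and $\#Z'\le w(Q)$. For presentations of size $O(s)$, this decomposition can be found in time $O(s^\omega)$.*

**Proof.** Let $E=\{v:(0,v)\in Z\}$ and $Y=V/\iota(S_Q)$, and let $\psi:E\to Y$ be the natural map. Its kernel lies in $\iota(S_Q)$. Since $\mathcal S$ is trimmed, its cokernel is a quotient of $Z/(0\oplus E)$, which embeds in $P_Q$. Hence
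$$\dim\ker\psi_t+\dim\operatorname{coker}\psi_t\le|(\Gamma_Q)_t|.$$
Also $Y_t=0$ for $t\ge T_Q$. Let $E_0$ be given by Lemma 4.3.

A left inverse of $\psi|_{E_0}$ gives a retraction $V\to Y\to E_0$. Its kernel $V'$ contains $\iota(S_Q)$, and $V=V'\oplus E_0$. Since $Z$ contains $0\oplus E_0$, we have $Z=Z'\oplus E_0$ with $Z'=Z\cap(P_Q\oplus V')$. This is the decomposition. As $Y\cong(V'/\iota(S_Q))\oplus E_0$,
$$\#V'\le\#S_Q+\sum_{t\le T_Q}|(\Gamma_Q)_t|,\qquad \#Z'\le\#P_Q+\#V'.$$
Both are at most $w(Q)$, because $\#S_Q+\#P_Q$ is at most the number of active simplices of $\Gamma_Q$.

To compute the new summary, identify $V'$ with $V/E_0$, push $\iota$ and $Z$ forward, and apply Lemma 2.1. □

The algorithm visits the regions from the leaves to the root. At a region $Q$:

1. it computes $\mathcal S_Q$ if $Q$ is a leaf, and otherwise glues the summaries stored at the children;
2. it trims the result;
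3. if $Q$ is the root, it outputs the bars of $V$; otherwise it applies Lemma 4.5, outputs the bars of $E_0$, and stores $(V',\iota',Z')$, with $V'$ and $Z'$ decomposed into bars.

**Proof of Theorem 4.2.** We claim that, after step 2 at $Q$, the trimmed exact summary of $Q$ is isomorphic to the current summary with the bars output strictly below $Q$ added to it. This is clear at a leaf.

Suppose the claim holds at a non-root region. For $t\ge T_Q$, the map $\iota_t$ is onto in the exact summary, by condition 3 of Definition 3.2. It is therefore onto in the current summary, and step 3 is legitimate. After that step, the trimmed exact summary is the stored one plus the bars output at or below the region. Lemma 4.4 now carries the claim from the children to their parent. At the root, the claim says that the bars output form the desired barcode.

At a leaf, $K_Q=\Gamma_Q$, so all presentations have size $O(w(Q))$ by Section 2.3. At any other region, the stored summaries of the children and the chain modules of $\Theta$ have size $O(\sum_iw(Q_i))$. The three steps use a bounded number of the operations of Lemmas 2.1 and 4.3. As the degree is bounded, they take time $O(\sum_iw(Q_i)^\omega)$. Summing over the regions gives the cost. □

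**Implementation and complexity (proof of Theorem 4.1).** We build the hierarchy of the sample from coarse to fine, in the usual way; see also [15]. The set $N_A$ has constant size and is found greedily. Suppose each sample is attached to a point of $N_{a+1}$ within distance $2^{a-1}$. Start from $N_a=N_{a+1}$, scan $L$, and add each sample that respects (N1). With the neighbor lists of Section 3.3, a sample is compared with $O(1)$ points, and the same comparisons attach it to $N_a$. The total time is $O(n(A+1))=O(n\log(\varrho/\delta))$.

Now apply Theorem 3.3 to $W'=R^2$, and Theorem 4.2 with $W=R^1$. By Lemma 3.4, only $O(1)$ degrees $k$ occur. We have $\Delta=O(1/\delta)$, which gives the running time, and Theorem 3.1 gives the accuracy. On a manifold, $1/\delta=O(n^{1/m})$. □

### 4.3 Exact diagrams of images

An *image* assigns an integer to each of the $n=g^m$ closed unit voxels of a cube of side $g$. Its sublevel set at $t$ is the union of the voxels of value at most $t$.

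**Theorem 4.6** *Fix $\eta>0$ and integers $m\ge2$, $G\ge1$. If the values of any two touching voxels differ by at most $G$, then the exact persistence diagrams of the image can be computed in time $O(n^{\omega(1-1/m)+\eta})$.*

**Proof.** Repeating the last layer in each direction does not change the diagrams, so assume $g=2^A$. In the $\ell^\infty$ metric, let $N_a$ be the set of centers of the dyadic cubes of side $2^a$, with the usual parents. Label each cube by the value of one of its voxels that contains its center. Then (N1)–(N4) hold.

A voxel is born at its own value, and every voxel of a cube $v$ has value at most $\varphi(v)+G(r(v)-1)\le b(v)$. So the cubes born by time $t$ cover exactly the sublevel set at $t$. Their nerve $W$ is upward closed and contained in $R^2$. By Section 2.3, $H_k(W)$ is the persistence module of the image. Apply Theorems 3.3 and 4.2 with $W'=W$. □

## 5 Lower Bound & Discussion

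A *grid matrix* of side $g$ and block size $e$ has its rows and columns indexed by $\{1,\dots,g\}^m\times\{1,\dots,e\}$. An entry may be non-zero only if its two grid points are at $\ell^\infty$ distance at most $1$. These matrices are the model case of nested dissection.

**Theorem 5.1** *Fix an integer $m\ge3$, a prime $p$, and constants $\lambda>0$, $\gamma\ge1$. Let $\mathbb F=\mathbb F_p$, let $\mathbb X$ be the unit ball of $\mathbb R^m$, and let $L=\mathbb X\cap q^{-1}\mathbb Z^m$, which is an $\varepsilon$-sample for $\varepsilon=\sqrt m/q$. Suppose that an algorithm, given an integer $q$ and the exact values on $L$ of any $2$-Lipschitz function, approximates its diagram of degree $1$ within $\lambda\varepsilon$ in time $O(|L|^\gamma)$. Then, over $\mathbb F_p$:*

1. *the rank of a grid matrix with $n$ rows and fixed block size can be computed in time $O(n^\gamma)$;*
2. *the rank of any matrix with $s$ non-zero entries can be computed in expected time $O(s^{\gamma m/(m-1)})$.*

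**Proof of 1.** We realize the matrix by linking numbers. Fix disjoint oriented round $(m-2)$-spheres $\Sigma_1,\dots,\Sigma_e$ in the open unit cube. A row is described, relative to its own grid point, by a *pattern*
$$a:\{-1,0,1\}^m\times\{1,\dots,e\}\to\{0,\dots,p-1\}.$$
For each of the finitely many patterns, choose a closed curve $O_a$ that avoids all integer translates of the spheres. We require it to link $\Sigma_l+z$ exactly $a(z,l)$ times, and to have linking number zero with all other translates. To obtain it, travel from a base point to a small meridian of each sphere in turn, go around it the required number of times, and return by the same path.

Since $m\ge3$, a small perturbation makes the projections of these curves to $\mathbb R^m/\mathbb Z^m$ smooth, simple and disjoint, without changing the linking numbers. So there is a constant $\tau>0$ such that all integer translates of all curves and spheres have disjoint tubular neighborhoods of radius $2\tau$.

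Given a grid matrix $M$, let $K^-$ be the union of the curves $O_a+z$, over the rows of $M$ with grid point $z$ and pattern $a$. Let $K^+$ be the union of the spheres $\Sigma_l+z$ over its columns $(z,l)$. Let $\mathbb B$ be a ball about the origin, of integer radius $\Theta(g)$, containing their tubular neighborhoods in its interior. On $\mathbb B$, consider the $1$-Lipschitz function
$$f_0(x)=\max\{0,\tau-d(x,K^+)\}-\max\{0,\tau-d(x,K^-)\}.$$
Its sublevel set at $t$ is empty for $t<-\tau$. It deformation retracts onto $K^-$ for $-\tau\le t<0$, is a deformation retract of $\mathbb B\setminus K^+$ for $0\le t<\tau$, and equals $\mathbb B$ for $t\ge\tau$. So the diagram of degree $1$ is supported on $(-\tau,0)$, $(0,\tau)$ and $(-\tau,\tau)$.

The multiplicity of the last point is the rank of $H_1(K^-)\to H_1(\mathbb B\setminus K^+)$. By Alexander duality, the linking numbers with the spheres of $K^+$ are coordinates on the target. The map is therefore given by the rows of $M$, up to repetitions, and the multiplicity is $\operatorname{rank}M$.

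Choose a constant integer $q_0$ with $(4+\lambda)\sqrt m/q_0<\tau/4$. On $\mathbb B\cap q_0^{-1}\mathbb Z^m$, round $f_0$ down to multiples of $1/q_0$. The values in a unit cube depend only on which curves and spheres are present nearby, so they can be read from a fixed finite table, in total time $O(g^m)$. They are $2$-Lipschitz on the lattice. Hence they extend to a $2$-Lipschitz function $f$ on $\mathbb B$, and $\|f-f_0\|_\infty\le4\sqrt m/q_0$.

Divide lengths and values by the radius of $\mathbb B$, run the algorithm, and scale back. By stability, the output is at distance less than $\tau/4$ from the diagram of $f_0$. So $\operatorname{rank}M$ is the number of output bars longer than $3\tau/2$. □

**Proof of 2.** Discard zero rows and columns, and view the matrix as a homogeneous linear system. Introduce partial sums and chains of copies of the unknowns. This gives a system of size $O(s)$ with a solution space of the same dimension, in which each equation has at most three unknowns and each unknown occurs at most three times. Place its unknowns and equations at distinct points of $\{1,\dots,g\}^{m-1}$, with $g=O(s^{1/(m-1)})$.

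We connect them by Valiant's two-phase routing. For each occurrence of an unknown in an equation, choose an independent uniform grid point $w$. Join each of the two ends to $w$ by correcting its coordinates in order. The half-route from an end $u$ uses the lines
$$(w_1,\dots,w_{l-1},*,u_{l+1},\dots,u_{m-1}),\qquad 1\le l\le m-1.$$
A given line of direction $l$ can be used by at most $3g^l$ half-routes, each with probability $g^{1-l}$. Its expected number of routes is thus at most $3g$. By Chernoff's bound, it carries more than $18g$ routes with probability at most $2^{-18g}$. For $g$ above a constant, an expected $O(1)$ trials therefore give at most $18g$ routes on every line.

Greedily assign heights in $\{1,\dots,36mg\}$ to the routes, so that routes sharing a line get different heights. Turn each route into a wire that climbs from its unknown to its height, follows the route, and descends to its equation. Each point of the resulting $m$-dimensional grid is visited $O(1)$ times. At each step of a wire, introduce a new unknown and an equation making it equal to the previous one. Use the last copy in the target equation.

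The dimension of the solution space is again unchanged, so the rank of the new system determines the original rank. Padded with zero rows and columns, the new system is a grid matrix of side $O(g)$ and constant block size. It is built in expected time $O(g^m)$, and part 1 finds its rank in time $O(g^{m\gamma})$. □

**Sharpness.** Theorem 4.1 solves the problem of Theorem 5.1, with $\lambda=8$, for every $\gamma>\omega(1-1/m)$. Wiedemann's method finds the rank of a matrix with $s$ non-zero entries over $\mathbb F_p$ in Monte Carlo time $s^2\log^{O(1)}s$ [16, 25], and we know of no algorithm with a smaller exponent. If none exists, the best exponent for our problem in dimension $3$ lies between $4/3$ and $1.582$. In particular, near-linear time is then impossible.

**Large dimensions.** Over a fixed finite field, the tower of Section 3 can also be combined with Wiedemann's method. Let $n_t=|R^2_t|$. All births occur within an interval of $O(\Delta)$ times. Over that interval $\sum_tn_t=O(\Delta^m)$, by (1), (H2) and Lemma 3.4. For $i\le j$, the rank of $I_i\to I_j$ equals
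$$\operatorname{rank}\begin{pmatrix}\partial&0\\ \Phi&\partial'\end{pmatrix}-\operatorname{rank}\partial-\operatorname{rank}\partial',$$
where $\partial$ is the boundary map on $C_k(R^1_i)$, $\partial'$ is the boundary map on $C_{k+1}(R^2_j)$, and $\Phi:C_k(R^1_i)\to C_k(R^2_j)$ is the chain map of the tower. These matrices have $O(n_i+n_j)$ non-zero entries, and $\sum_{i,j}(n_i+n_j)^2=O(\Delta^{2m+1})$. On a manifold, the output of Theorem 4.1 can therefore also be obtained in Monte Carlo time $n^{2+1/m}\log^{O(1)}n$. With $\omega=2.372$, this is the better bound for $m\ge10$.

## Final remarks

Our bounds are asymptotic. Their constants grow quickly with $m$ and $1/\eta$, and we have not implemented the algorithm. Unlike the algorithm of [8], it needs to know $c$ and $\varrho$, and we have analyzed it only for exact distances. The gap between the exponents $2(1-1/m)$ and $\omega(1-1/m)$ remains open.

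Theorem 4.2 is not tied to scalar fields: it applies to any tower that can be cut along short-lived interfaces. It would be interesting to know which other filtrations can be coarsened into this form.
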